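# BlindProx: Randomized Proximal Updates of Unknown Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The RandProx algorithm replaces a proximity operator by an unbiased estimate of relative variance $\omega$. On strongly convex primal–dual problems with condition number $\kappa$, it reaches mean squared error $\epsilon$ with $\mathcal O\big((1+\omega)\sqrt\kappa\log\frac1\epsilon\big)$ estimates, provided that it is given $\omega$. We ask whether this knowledge is necessary. It is: no algorithm has this complexity for all $\omega$ at once. We then determine the cost of not having it. If only a bound $\omega\le\bar\omega$ is available, the optimal complexity as $\epsilon\to0$ is
$$\Theta\Big((1+\omega)\big(\sqrt\kappa+\log(1+\bar\omega)\big)\log\tfrac1\epsilon\Big).$$
Thus, the logarithm is added to $\sqrt\kappa$, whereas a grid search multiplies the two. More generally, for nonincreasing $W$, a single algorithm can have the linear rate $W(\omega)/(1+\omega)$ for every $\omega$ if and only if $W\lesssim1/\sqrt\kappa$ and $\int_0^\infty\frac{W(\omega)}{1+\omega}\,d\omega\lesssim1$, up to universal constants. The lower bound holds for all randomized algorithms. It uses oracles of many different variances that imitate the same St. Petersburg-type distribution. The upper bound is attained by a new algorithm, whose almost sure rate matches the RandProx guarantee for every $\omega$.

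## 1 Introduction

Many convex problems in learning and imaging are solved by splitting methods, which access each nonsmooth term through its **proximity operator**. When this operator is costly to evaluate or to transmit, a random estimate may be used instead. Condat & Richtárik (2023) built a general framework on this idea. Their algorithm, RandProx, accepts any unbiased estimate whose variance is at most $\omega$ times the squared length of the exact update. It converges linearly in mean square under strong convexity, and it covers skipping, sampling and compression.

RandProx controls the noise by damping its dual update by the factor $1/(1+\omega)$, so the **relative variance** $\omega$ is an input. Other methods for this type of noise are also tuned from it (He et al., 2023; Condat et al., 2026). For a coin flip, $\omega$ is explicit. For a Monte Carlo routine or a data-dependent compressor, one may have only a very loose bound. Too small a guess makes RandProx diverge, and too large a guess slows it down in proportion. Measuring $\omega$ is not straightforward either, since the variance can be carried by outcomes that have not yet been observed.

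In this paper, we determine which linear rates can be obtained **without knowing $\omega$**. We prove that the rate of any algorithm, as a function of $\omega$, is integrable on $[0,\infty)$. The rate of a correctly tuned RandProx is proportional to $1/(1+\omega)$, so it narrowly fails this test. We then propose BlindProx (Algorithm 3), which shows that integrability is the only new constraint, under a monotonicity condition on the rate. In particular, adapting to every variance up to $e^{\sqrt\kappa}$ costs only a constant factor, and this range is optimal up to a constant in the exponent.

Our results concern oracle complexity, and the constants are not optimized. We discuss related work next to the corresponding results.

## 2 Problem formulation

Let $\mathcal X$ and $\mathcal U$ be finite-dimensional real Hilbert spaces. The problem is
$$\text{Find } x^\star\in\arg\min_{x\in\mathcal X}\ f(x)+g(x)+h(Kx).\tag{1}$$
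Here $K:\mathcal X\to\mathcal U$ is linear, $f$ is convex and $L_f$-smooth, and $g,h$ are proper, closed and convex. We write $\mu_f,\mu_g,\mu_{h^*}\ge0$ for strong convexity constants of $f$, $g$ and the conjugate $h^*$. We assume that there is a pair $z^\star=(x^\star,u^\star)$ with
$$0\in\nabla f(x^\star)+\partial g(x^\star)+K^*u^\star,\qquad Kx^\star\in\partial h^*(u^\star).\tag{2}$$
The letters $c,C$ denote positive universal constants.

### 2.1 Stochastic proximity operators

An algorithm knows $f$, $g$, $K$ and the constants above. It learns about $h$ only through **calls** to an oracle. In a call, it chooses $\tau>0$, a point $y\in\mathcal U$ and an *anchor* $a\in\mathcal U$. With $p=\mathrm{prox}_{\tau h^*}(y)$, the oracle returns $\tilde p=a+\mathcal R^t(p-a)$, where $\mathcal R^t$ is a stochastic operator such that
$$\mathbb E[\tilde p\mid\mathcal F_t]=p,\qquad \mathbb E\big[\|\tilde p-p\|^2\mid\mathcal F_t\big]\le\omega\|p-a\|^2.\tag{3}$$
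The $\sigma$-algebra $\mathcal F_t$ contains the past and the current query, and the law of $\mathcal R^t$ may depend on it.

This is the assumption of RandProx, which always takes its dual iterate as the anchor. We leave the anchor free, as is possible with skipping, sampling and compression. We assume nothing beyond (3). In the notation of Condat & Richtárik (2023), this is the default case $\omega_{\mathrm{ran}}=\omega\|K\|^2$, $\zeta=0$.

**Example 1.** The *Bernoulli oracle* returns $a+(1+\omega)(p-a)$ with probability $1/(1+\omega)$, and $a$ otherwise. Let $h$ be linear, so that $p=u^\star$ in every call. If RandProx uses a guess $\hat\omega$ and $\rho=1/(1+\hat\omega)$, then
$$\mathbb E\|u^{t+1}-u^\star\|^2=\big(1-2\rho+(1+\omega)\rho^2\big)\,\mathbb E\|u^t-u^\star\|^2.$$
The factor exceeds $1$ if $1+\hat\omega<(1+\omega)/2$, and it is never less than $1-2/(1+\hat\omega)$.

### 2.2 Worst-case error and rate profile

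For $\kappa\ge1$, let $\mathcal P_\kappa$ be the class of problems (1), in any dimension, with
$$f=0,\qquad\mu_g=\mu_{h^*}=1,\qquad\|K\|^2\le\kappa,\qquad\|x^\star\|^2+\|u^\star\|^2\le1.$$
Since we count only oracle calls, a smooth term can be absorbed into $g$. Other positive values of $\mu_g$ and $\mu_{h^*}$ are reduced to $1$ by rescaling, which turns $\|K\|^2$ into $\|K\|^2/(\mu_g\mu_{h^*})$.

An algorithm, possibly randomized, receives a budget of $T$ calls and returns a point $x^T$. It does not receive $\omega$. Let $\mathcal E_T(\omega)$ be the supremum of $\mathbb E\|x^T-x^\star\|^2$ over all problems in $\mathcal P_\kappa$ and all oracles satisfying (3). The **rate profile** of the algorithm is the nonincreasing function
$$\phi(\omega):=\liminf_{T\to\infty}\frac1T\log_+\frac1{\mathcal E_T(\omega)},\qquad\log_+:=\max(\log,0).$$
Its asymptotic complexity is $\phi(\omega)^{-1}\log\frac1\epsilon$.

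Consider RandProx tuned for a given $\omega$, with $\tau=1/\sqrt\kappa$ and $\gamma=1/((1+\omega)\sqrt\kappa)$. By Theorem 7 of Condat & Richtárik (2023), its mean-square contraction factor is $\max\big(\frac1{1+\gamma},1-\frac{2\tau}{(1+\omega)(1+2\tau)}\big)$. Hence, at that value of $\omega$,
$$\phi(\omega)\ge\frac1{2(1+\omega)\sqrt\kappa}.\tag{4}$$
We want to know how close one algorithm can come to (4) for all $\omega$.

## 3 Proposed algorithm: BlindProx

### 3.1 The PDDY residual

Like RandProx, our algorithm is built on the Primal–Dual Davis–Yin (PDDY) iteration (Salim et al., 2022). Fix $\gamma,\tau>0$ with $\gamma L_f\le1$ and $\gamma\tau\|K\|^2\le1$. We equip $\mathcal X\times\mathcal U$ with the Hilbert norm $\|(x,u)\|^2:=\frac1\gamma\|x\|^2+\frac1\tau\|u\|^2$. For $z=(x,u)$, let
$$\hat x:=\mathrm{prox}_{\gamma g}\big(x-\gamma\nabla f(x)-\gamma K^*u\big),\qquad r:=\mathrm{prox}_{\tau h^*}(u+\tau K\hat x)-u,$$
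$$F(z):=\tfrac14\big(x-\hat x+\gamma K^*r,\ -r\big).\tag{5}$$
The PDDY iteration is $z\mapsto z-4F(z)$, and the zeros of $F$ are the solutions of (2). Set $\lambda:=\lambda_{\min}(KK^*)$ if $g=0$, and $\lambda:=0$ otherwise. Define
$$\sigma:=\frac14\min\left(\frac{\gamma\mu_f}2+\frac{\gamma\mu_g}{1+12\gamma\mu_g},\ \frac{\gamma\tau\lambda}2+\frac{\tau\mu_{h^*}}{1+12\tau\mu_{h^*}}\right)<\frac14.$$

**Lemma 1.** *For all $z,z'$,*
$$\langle F(z)-F(z'),z-z'\rangle\ge\|F(z)-F(z')\|^2+\sigma\|z-z'\|^2.$$
*In particular, $F$ is $1$-Lipschitz and $\sigma\|z-z^\star\|\le\|F(z)\|\le\|z-z^\star\|$.*

We assume from now on that $\sigma>0$. This holds for the problems covered by Theorems 1 and 2 of Condat & Richtárik (2023). We set $L:=\lceil\log(1/\sigma)\rceil$ and note that $L\ge2$, $L\sigma\le1$ and $L^2\sigma\le2$.

### 3.2 Estimation mechanism for the residual

Let $b=(b_x,b_u)$ be a guess for $F(z)$. Call the oracle at $u+\tau K\hat x$ with anchor $u-4b_u$, and replace $r$ by $\tilde p-u$ in (5). We denote the result by $\widetilde F(z,b)$. It is conditionally unbiased, and its squared error is at most $\frac2{16\tau}\|\tilde p-p\|^2$. Therefore
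$$\mathbb E\big[\|\widetilde F(z,b)-F(z)\|^2\mid\mathcal F_t\big]\le\frac{2\omega}{16\tau}\|r+4b_u\|^2\le2\omega\|F(z)-b\|^2.\tag{6}$$

A **level** $j\in\{0,1,\ldots\}$ represents the hypothesis $1+2\omega\le2^j$. The smallest correct level is
$$j(\omega):=\lceil\log_2(1+2\omega)\rceil.$$
At a given level, we improve a guess using the underrelaxation of RandProx.

> **Algorithm 1.** Estimate$(z,b,j,P)$
>
> Repeat $2^jP$ times: $\ b:=b+2^{-j}\big(\widetilde F(z,b)-b\big)$. Return $b$.

If $j\ge j(\omega)$, each step multiplies the mean squared error by at most $(1-2^{-j})^2+2\omega4^{-j}\le1-2^{-j}$. Hence, conditionally on the past,
$$\mathbb E\|\mathrm{Estimate}(z,b,j,P)-F(z)\|^2\le e^{-P}\|b-F(z)\|^2.\tag{7}$$

### 3.3 Description of the algorithm

We are given an initial point $z^0$ and a bound $D\ge\|z^0-z^\star\|$. The inner routine maintains a stack of points $z_0,z_1,\ldots$, in which $z_i$ is meant to have residual norm at most $R_i$.

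> **Algorithm 2.** Walk$(j,k,N)$, with $k\in\{1,L\}$
>
> Set $R_i:=De^{-ik\sigma/8}$. Start with the single entry $z_0:=z^0$. Repeat the following *round* $N$ times, where $z_i$ is the current top entry.
>
> 1. Set $y_0:=z_i$ and $b_0:=\mathrm{Estimate}(y_0,0,j,12L)$.
> 2. If $\|b_0\|>(1+\sigma/200)R_i$, remove $z_i$ (unless $i=0$) and end the round.
> 3. Otherwise, for $t=1,\ldots,k$:
>    - set $y_t:=y_{t-1}-b_{t-1}$, and exit the loop if $t=k$;
>    - set $b_t:=\mathrm{Estimate}(y_t,b_{t-1},j,12)$;
>    - exit the loop if $\sum_{s=1}^t\|b_s-b_{s-1}\|^2>k\sigma R_i^2$.
> 4. Push the last point $y_t$ as $z_{i+1}$.
>
> Return the top entry.

A round uses at most $24L2^j$ calls. The outer routine takes nonincreasing weights $w_0\ge w_1\ge\cdots\ge0$ with $\sum_jw_j\le1$.

> **Algorithm 3.** BlindProx [new]
>
> Set $j:=0$. Make two *passes*, first with $k=1$ and then with $k=L$. Each pass has a budget of $T/2$ calls, and $j$ is not reset between them.
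>
> In the first pass, set $A_i:=w_iT/8$ for all $i$. In the second, set $A_i:=T/(8L)$. In both, set $N_i:=1+\lfloor A_i/(48L2^i)\rfloor$ and start with $N:=N_j$.
>
> While the remaining budget of the pass is at least $48L2^jN$, deduct this amount and run the following *trial*.
>
> 1. Set $z:=\mathrm{Walk}(j,k,N)$.
> 2. Draw $\widetilde F(z,0)$ a total of $24L2^jN$ times. Count the draws with norm greater than $De^{-Nk\sigma/32}$.
> 3. If the count is less than $n_0:=\lceil32L/\sigma\rceil$, *accept* $z$ with score $Nk$, then set $N:=2N$. Otherwise, *reject* $z$, set $j:=j+1$, then set $N:=N_j$.
>
> Return $z^T$, the projection of an accepted point of highest score onto the ball of center $z^0$ and radius $D$. If no point was accepted, return $z^0$.

Each level receives an initial allowance $A_j$ and keeps running as long as it delivers the progress that it promises. A level that is too low can therefore consume much time only by solving the problem. The main danger is to reject the correct level, because the probability of that event enters the mean squared error. Three features make it small.

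1. **Backtracking.** A bad round is normally undone by the next one. To spoil a walk, the noise must spoil a constant fraction of its rounds.
2. **A tolerant test.** A few large draws do not cause rejection. For an accurate point, each such draw is exponentially unlikely, whereas an inaccurate point produces them at a steady frequency.
3. **Two passes.** The first pass is slower by a factor $L$ but very reliable. It either solves the problem or locates $j(\omega)$ within $\log_2L$ levels. The second pass searches these levels at full speed.

The backtracking is adapted from noisy search (Feige et al., 1994). Estimating a vector relative to its previous estimate is the mechanism of DIANA and EF21 (Mishchenko et al., 2019; Richtárik et al., 2021). Controlling such errors by cocoercivity between successive iterates also appears in Beznosikov & Gasnikov (2022).

## 4 Convergence analysis of BlindProx

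All proofs are in the Appendix.

**Theorem 1.** *Suppose that $\sigma>0$ and that the oracle satisfies (3) for some $\omega\ge0$. Let $w:=w_{j(\omega)}$. Suppose that $T\ge3$ and*
$$\sigma wT\ge C(1+\omega)L\log T.\tag{8}$$
*Then the output of BlindProx satisfies*
$$\mathbb E\|z^T-z^\star\|^2\le D^2\exp\left(-\frac{c\min(\sigma,w)\,T}{1+\omega}\right).\tag{9}$$
*Moreover, with probability at least $1-\exp\big(-c\min(\sigma,w)T/(1+\omega)\big)$,*
$$\|z^T-z^\star\|^2\le D^2\exp\left(-\frac{c\,\sigma T}{1+\omega}\right).\tag{10}$$

The exponent in (9) contains the **minimum** of $\sigma$ and $w$. The usual way to handle an unknown parameter is to share the budget over a logarithmic grid, as in Roulet & d'Aspremont (2020). Giving a fraction $w_j$ of the budget to level $j$ yields only the **product** $\sigma w$, even if the best run can be identified for free.

On $\mathcal P_\kappa$, we take $z^0=0$, $\gamma=\tau=1/\sqrt\kappa$ and $D^2=\sqrt\kappa$. Then $\sigma\ge1/(52\sqrt\kappa)$, so
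$$\phi(\omega)\ge\frac c{1+\omega}\min\left(\frac1{\sqrt\kappa},\,w_{j(\omega)}\right).\tag{11}$$

**Remark 1** (the inputs $T$ and $D$). To dispense with $T$, run the algorithm with budgets $4,8,16,\ldots$ and report the last completed output. This divides the exponents by at most $4$. If no bound $D$ is known, use $D=T$, which is valid for large $T$ and does not change the asymptotic rates. The algorithm does need $\sigma$, or a positive lower bound on it.

Earlier adaptive methods give different kinds of guarantees. Lin et al. (2020) and Antonakopoulos et al. (2021) adapt to relative noise with sublinear rates. Xie et al. (2020) prove linear convergence of AdaGrad-Norm in probability, under an additional assumption on the stochastic gradients. The exponentially decreasing stepsizes of Vaswani et al. (2022) give an exponent proportional to $T/\log T$. We are not aware of an earlier mean-square linear rate under (3) alone with $\omega$ unknown.

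**Table 1.** Number of calls divided by $\log\frac1\epsilon$, as $\epsilon\to0$, on $\mathcal P_\kappa$ and up to constants. All rows but the last concern the mean squared error.

| Information | Method | Complexity |
|---|---|---|
| $\omega$ | RandProx | $(1+\omega)\sqrt\kappa$ |
| $\omega\le\bar\omega$ | RandProx tuned for $\bar\omega$ | $(1+\bar\omega)\sqrt\kappa$ |
| $\omega\le\bar\omega$ | best RandProx run on a dyadic grid | $(1+\omega)\sqrt\kappa\,\log(2+\bar\omega)$ |
| $\omega\le\bar\omega$ | BlindProx | $(1+\omega)\big(\sqrt\kappa+\log(1+\bar\omega)\big)$, optimal |
| none | BlindProx, any fixed $\alpha>0$ | $(1+\omega)\big(\sqrt\kappa+\log^{1+\alpha}(2+\omega)\big)$; $\alpha=0$ is impossible |
| none | BlindProx, almost surely | $(1+\omega)\sqrt\kappa$ |

### 4.1 Particular case of a known bound $\bar\omega$

Take equal weights on the levels $0,\ldots,j(\bar\omega)$. Then (11) gives the fourth row of Table 1. If $\log(1+\bar\omega)\le\sqrt\kappa$, BlindProx attains (4) up to a universal constant, simultaneously for all $\omega\le\bar\omega$. Condition (8) holds once $T$ exceeds $(1+\omega)\sqrt\kappa$ by logarithmic factors.

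### 4.2 Particular case of no information on $\omega$

Take $w_j$ proportional to $(j+1)^{-1-\alpha}$. Then (11) gives the fifth row of Table 1, with a constant depending on $\alpha$.

The weights do not appear in the exponent of (10). By the Borel–Cantelli lemma, the doubling scheme of Remark 1 therefore satisfies, for every $\omega$,
$$\limsup_{T\to\infty}\frac1T\log\|z^T-z^\star\|^2\le-\frac{c\,\sigma}{1+\omega}\qquad\text{almost surely.}$$
So the logarithmic loss in mean square is due to rare events. We now show that no algorithm can avoid them.

## 5 Lower bounds and attainable rates

Our main lower bound couples the errors of one algorithm at different variances.

**Theorem 2.** *Let $\kappa\ge1$ and $\omega_j:=60e^j$. For every randomized algorithm and all integers $T,J\ge1$,*
$$\sum_{j=1}^J\omega_j\log_+\frac1{64J^2\,\mathcal E_T(\omega_j)}\le CT.\tag{12}$$
*This holds already for $K=\mathrm{Id}$, $g=\frac12\|\cdot\|^2$ and linear $h$.*

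An algorithm tuned for $\omega_j$ can make the $j$th term of (12) proportional to $T$. Theorem 2 says that all the terms share one budget.

The proof uses a variable $X$ with $\mathbb P(X>x)=1/x$, whose mean after truncation at height $e^j$ is about $j$. A sample of $X$ is therefore a plausible output of an oracle with mean $j$ and variance of order $e^j$, for every $j$. The imitation is hard to sustain only when the anchor is close to $j$. Since an anchor cannot be close to all integers, the algorithm has to divide its calls among the hypotheses.

The closest statistical result is that of Devroye et al. (2016), who show that finite variance alone does not allow a mean estimator to be sub-Gaussian at all confidence levels. Their samples are i.i.d. Here the algorithm can reduce the variance exponentially by moving the anchor, so the argument must also control its queries. The sharing of a budget among hypotheses resembles the lower bound of Carpentier & Locatelli (2016) for best-arm identification. Carmon & Hinder (2024) establish a price of adaptivity to unknown distance and Lipschitz constants in stochastic convex optimization, where the rates are sublinear.

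We also need the lower bound that holds when $\omega$ is known. It is not new in substance. It combines the construction of Woodworth & Srebro (2016) with the random-delay argument used by He et al. (2023). We include a proof for our oracle model.

**Proposition 1.** *For every randomized algorithm, $\kappa\ge1$, $\omega\ge0$ and $T\ge1$,*
$$\mathcal E_T(\omega)\ge\frac1{3100}\exp\left(-\frac{32\,T}{(1+\omega)\sqrt\kappa}\right).$$

Together, these results characterize the attainable rates.

**Theorem 3.** *Let $\kappa\ge1$.*

*(i) The rate profile of every algorithm on $\mathcal P_\kappa$ satisfies*
$$\sup_{\omega\ge0}\,(1+\omega)\phi(\omega)\le\frac{32}{\sqrt\kappa}\qquad\text{and}\qquad\int_0^\infty\phi(\omega)\,d\omega\le C.$$

*(ii) Conversely, let $W:[0,\infty)\to[0,1/\sqrt\kappa]$ be nonincreasing, with $\int_0^\infty\frac{W(\omega)}{1+\omega}\,d\omega\le1$. For suitable weights, BlindProx has $\phi(\omega)\ge c\,W(\omega)/(1+\omega)$ for every $\omega\ge0$.*

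*(iii) Let $\bar\omega\ge0$. The infimum of the numbers $\Gamma>0$ for which a single algorithm has $\phi(\omega)\ge\frac1{(1+\omega)\Gamma}$ on all of $[0,\bar\omega]$ is*
$$\Theta\big(\sqrt\kappa+\log(1+\bar\omega)\big).$$

In particular, no algorithm attains a fixed positive multiple of (4) for all $\omega$, even if that multiple is allowed to depend on $\kappa$.

**Remark 2** (scope). Theorem 3 concerns the full class (3). We do not determine the price of adaptation for narrower classes, such as linear operators $\mathcal R^t$ or oracles with $\omega_{\mathrm{ran}}\ll\omega\|K\|^2$. Nor do we claim that Theorem 1 is optimal in its dependence on $L_f/\mu_f$.

## References

- K. Antonakopoulos, T. Pethick, A. Kavis, P. Mertikopoulos, and V. Cevher. Sifting through the noise: Universal first-order methods for stochastic variational inequalities. *NeurIPS*, 2021.
- A. Beznosikov and A. Gasnikov. SARAH-based variance-reduced algorithm for stochastic finite-sum cocoercive variational inequalities. Preprint, 2022.
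- Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.
- A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*, 2016.
- L. Condat and P. Richtárik. RandProx: Primal–dual optimization algorithms with randomized proximal updates. *ICLR*, 2023. arXiv:2207.12891.
- L. Condat, A. Maranjyan, and P. Richtárik. BiCoLoR: Communication-efficient optimization with bidirectional compression and local training. arXiv:2601.12400, 2026.
- L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 44(6), 2016.
- U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1994.
- Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023.
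- T. Lin, Z. Zhou, P. Mertikopoulos, and M. I. Jordan. Finite-time last-iterate convergence for multi-agent learning in games. *ICML*, 2020.
- K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
- P. Richtárik, I. Sokolov, and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.
- V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM Journal on Optimization*, 30(1), 2020.
- A. Salim, L. Condat, K. Mishchenko, and P. Richtárik. Dualize, split, randomize: Toward fast nonsmooth optimization algorithms. *Journal of Optimization Theory and Applications*, 195, 2022.
- S. Vaswani, B. Dubois-Taine, and R. Babanezhad. Towards noise-adaptive, problem-adaptive (accelerated) stochastic gradient descent. *ICML*, 2022.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
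- Y. Xie, X. Wu, and R. Ward. Linear convergence of adaptive stochastic gradient descent. *AISTATS*, 2020.

# Appendix

## A Proof of Lemma 1

This is a two-point version of the standard PDDY estimate. Put $v:=x-\hat x$, $\hat u:=u+r$ and $G:=4F$. By the definition of the proximity operator,
$$v/\gamma-\nabla f(x)-K^*u\in\partial g(\hat x),\qquad K\hat x-r/\tau\in\partial h^*(\hat u).$$
Let $\Delta$ denote the difference between the values of a quantity at $z$ and $z'$. Set
$$V^2:=\tfrac1\gamma\|\Delta v\|^2,\qquad U^2:=\tfrac1\tau\|\Delta r\|^2,\qquad B:=\langle K^*\Delta r,\Delta v\rangle.$$
The stepsize condition gives $|B|\le VU$. Adding the strong monotonicity inequalities of $\partial g$ and $\partial h^*$ yields
$$\langle\Delta G,\Delta z\rangle\ge V^2+B+U^2+\langle\Delta\nabla f,\Delta x-\Delta v\rangle+\mu_g\|\Delta\hat x\|^2+\mu_{h^*}\|\Delta\hat u\|^2.$$

Since $\gamma L_f\le1$, we have $\langle\Delta\nabla f,\Delta x\rangle\ge\frac{\mu_f}2\|\Delta x\|^2+\frac\gamma2\|\Delta\nabla f\|^2$. Hence
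$$\langle\Delta\nabla f,\Delta x-\Delta v\rangle\ge\tfrac{\mu_f}2\|\Delta x\|^2+\tfrac1{2\gamma}\|\Delta v-\gamma\Delta\nabla f\|^2-\tfrac12V^2.$$
The middle term is at least $\frac{\gamma\lambda}2\|\Delta u\|^2$, because $\Delta v-\gamma\Delta\nabla f=\gamma K^*\Delta u$ when $g=0$.

The quantity $\frac12V^2+B+U^2$ is at least $\frac12\|\Delta G\|^2$. Since $VU\le\frac13V^2+\frac34U^2$, it is also at least $\frac16(V^2+U^2)$. Averaging these bounds gives
$$\tfrac12V^2+B+U^2\ge\tfrac14\|\Delta G\|^2+\tfrac1{12}(V^2+U^2).$$
Finally, by the Cauchy–Schwarz inequality,
$$\tfrac1{12}V^2+\mu_g\|\Delta\hat x\|^2\ge\frac{\mu_g\|\Delta x\|^2}{1+12\gamma\mu_g},\qquad\tfrac1{12}U^2+\mu_{h^*}\|\Delta\hat u\|^2\ge\frac{\mu_{h^*}\|\Delta u\|^2}{1+12\tau\mu_{h^*}}.$$
Thus $\langle\Delta G,\Delta z\rangle\ge\frac14\|\Delta G\|^2+4\sigma\|\Delta z\|^2$. Dividing by $4$ proves the lemma. $\square$

## B Proof of Theorem 1

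Write $j^\star:=j(\omega)$ and $m:=2^{j^\star}$, so that $1+2\omega\le m\le4(1+\omega)$. The bounds in Lemmas 2–4 hold conditionally on the past.

We will use the following elementary fact. If $n$ successive events each have conditional probability at most $\pi$, then at least $s$ of them occur with probability at most $\binom ns\pi^s$.

### B.1 One round

Call a stack entry $z_i$ *good* if $\|F(z_i)\|\le R_i$, and *bad* otherwise. The entry $z_0$ is good by Lemma 1. A round *succeeds* if it pushes a good entry or removes a bad one.

**Lemma 2.** *Every push satisfies $\|z_{i+1}-z_i\|\le3k^2R_i$. If $j\ge j^\star$, a round succeeds with probability at least $1-e^{-4L/k}$.*

*Proof.* Put $R:=R_i$ and $\Delta:=k\sigma R^2\le R^2$. By the tests in Steps 2 and 3, every vector $b_s$ used for a move satisfies $\|b_s\|\le2R+\sqrt{k\Delta}\le3kR$. There are at most $k$ moves, which proves the first claim.

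*An inequality for one move.* Let
$$F_t:=F(y_t),\qquad\varepsilon_t:=b_t-F_t,\qquad e_t:=F_t-b_{t-1},\qquad S_t:=\sum_{s=1}^t\|e_s\|^2.$$
Put $d:=F_{t+1}-F_t=e_{t+1}+\varepsilon_t$. Lemma 1 gives $\langle d,b_t\rangle\le-\|d\|^2-\sigma\|b_t\|^2$. Therefore
$$\begin{aligned}\|F_{t+1}\|^2&\le\|F_t\|^2-2\sigma\|b_t\|^2-\|d\|^2-2\langle d,\varepsilon_t\rangle\\&=\|F_t\|^2-2\sigma\|b_t\|^2-\|e_{t+1}\|^2-4\langle e_{t+1},\varepsilon_t\rangle-3\|\varepsilon_t\|^2\\&\le(1-\sigma)\|F_t\|^2-\tfrac12\|e_{t+1}\|^2+6\|\varepsilon_t\|^2.\end{aligned}\tag{13}$$
The last line uses $2\|b_t\|^2\ge\|F_t\|^2-2\|\varepsilon_t\|^2$ and $4|\langle e,\varepsilon\rangle|\le\frac12\|e\|^2+8\|\varepsilon\|^2$.

*Three events.* Let $\eta:=\sigma/200$. In (b) and (c) below, $t\ge1$ ranges over the indices for which $b_t$ is computed.

- (a) $\|\varepsilon_0\|\le\eta\|F_0\|$.
- (b) $\sum_t\|\varepsilon_t\|^2\,\mathbf 1\{S_t\le4\Delta\}\le\Delta/400$.
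- (c) $\|\varepsilon_t\|\le\|e_t\|/4$ at the first $t$ with $S_t>4\Delta$, if there is one.

By (7) and Markov's inequality, (a) fails with probability at most
$$e^{-12L}/\eta^2\le4\cdot10^4e^{-10L}\le e^{-4L}.$$
The value of $S_t$ is determined before $b_t$ is computed. Hence, by (7), the sum in (b) has expectation at most $4\Delta e^{-12}$, and (b) fails with probability at most $1600e^{-12}$. For the same reason, (c) fails with probability at most $16e^{-12}$.

If $k=1$, events (b) and (c) hold trivially. If $k=L$, the total failure probability is at most $e^{-8}+1616e^{-12}<e^{-4}$. It remains to show that the round succeeds when all three events hold.

*Success of the round.* By (a), a good entry passes the test in Step 2. So if that step ends the round, it removes a bad entry. Otherwise, $\|F_0\|\le\frac{1+\eta}{1-\eta}R$, which implies
$$\|F_0\|^2\le(1+5\eta)R^2,\qquad6\|\varepsilon_0\|^2\le\eta R^2.$$
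Note that $6\eta R^2\le0.03\Delta$.

We have $b_s-b_{s-1}=e_s+\varepsilon_s$. At the index $t$ in (c), the triangle inequality gives
$$\Big(\sum_{s=1}^t\|b_s-b_{s-1}\|^2\Big)^{1/2}\ge\tfrac34\sqrt{S_t}-\tfrac1{20}\sqrt\Delta>\sqrt\Delta,$$
so the loop exits there. Thus the final index $t$ satisfies $S_{t-1}\le4\Delta$, and (b) gives $6\sum_{s=1}^{t-1}\|\varepsilon_s\|^2\le0.015\Delta$.

If $t=k$, we unroll (13) and use $(1-\sigma)^k\le1-k\sigma/2$ to get
$$\|F_t\|^2\le R^2-0.5\Delta+0.045\Delta.$$
If $t<k$, the exit test was triggered. Then either $S_t>4\Delta$, or (b) gives $\sqrt{S_t}\ge0.95\sqrt\Delta$. In both cases $S_t\ge0.9\Delta$, and summing (13) gives
$$\|F_t\|^2\le R^2-0.45\Delta+0.045\Delta.$$
In either case, $\|F_t\|^2\le(1-k\sigma/4)R^2\le R_{i+1}^2$, so the pushed entry is good. $\square$

### B.2 One walk

**Lemma 3.** *If $j\ge j^\star$, then with probability at least $1-e^{-NL/(4k)}$, the output $z$ of $\mathrm{Walk}(j,k,N)$ satisfies*
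$$\|F(z)\|\le28\,\sigma^{-2}De^{-Nk\sigma/16}.$$

*Proof.* By Lemma 2, the probability that at least $N/4$ rounds fail is at most $2^Ne^{-NL/k}\le e^{-NL/(4k)}$. Suppose that fewer rounds fail.

Among the entries of positive index, consider the number of good entries minus the number of bad ones. A successful round increases this difference by $1$. Any other round decreases it by at most $1$. Its final value is therefore at least $N/2$, so the final stack contains a good entry $z_i$ with $i\ge N/2$. By the first claim of Lemma 2,
$$\|z-z_i\|\le\frac{3k^2R_i}{1-e^{-k\sigma/8}}\le\frac{27kR_i}\sigma\le\frac{27R_i}{\sigma^2}.$$
Since $F$ is $1$-Lipschitz, $\|F(z)\|\le28R_i/\sigma^2$. $\square$

### B.3 One trial

Let $\ell:=24L2^jN$ be the number of test draws and $\theta:=De^{-Nk\sigma/32}$ the threshold.

**Lemma 4.** *(i) At any level, a point with $\|F(z)\|>2\theta$ is accepted with probability at most $\exp(n_0-\ell/(8m))$.*

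*(ii) At level $j^\star$, if $784\,\ell m\sigma^{-4}\le e^{Nk\sigma/32}$, the trial ends in rejection with probability at most $2e^{-NL/(4k)}$.*

*Proof.* By (6), each draw has conditional second moment at most $m\|F(z)\|^2$. Let $\pi$ be the conditional probability that its norm exceeds $\theta$, and let $Z$ be the final count.

(i) By unbiasedness and the Cauchy–Schwarz inequality, $\|F(z)\|\le\theta+\sqrt{m\pi}\,\|F(z)\|$. Hence $\pi\ge1/(4m)$ for every draw, and
$$\mathbb P(Z<n_0)\le e^{n_0}\,\mathbb Ee^{-Z}\le e^{n_0}\Big(1-\frac{1-e^{-1}}{4m}\Big)^\ell\le e^{n_0-\ell/(8m)}.$$

(ii) On the event of Lemma 3, Markov's inequality gives $\pi\le\bar\pi:=784\,m\sigma^{-4}e^{-Nk\sigma/16}$. Conditionally on that event,
$$\mathbb P(Z\ge n_0)\le(\ell\bar\pi)^{n_0}\le e^{-n_0Nk\sigma/32}\le e^{-NkL}.$$
Adding the failure probability of Lemma 3 proves the claim. $\square$

### B.4 The two passes

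Let $\mathcal G$ be the event that no trial at level $j^\star$ ends in rejection, and that no trial at a level $j\le j^\star$ accepts a point with $\|F(z)\|>2\theta$.

*Probability of $\mathcal G$.* We take the constant in (8) sufficiently large. Then $T\ge\max(784,m,1/\sigma)$ and $L\le2\log T$.

Since the weights are nonincreasing, every trial at a level $j\le j^\star$ has $\ell\ge\frac T{16}\min(w,1/L)$. By (8), this implies $n_0\le\ell/(16m)$. As $1/L\ge\sigma$, the probability in Lemma 4(i) is at most $\exp(-\min(w,\sigma)T/(256m))$.

At level $j^\star$, we have $N\ge wT/(384Lm)$ in the first pass and $N\ge T/(384L^2m)$ in the second. In both passes, (8) gives
$$e^{Nk\sigma/32}\ge T^7\ge784\,\ell m\sigma^{-4},$$
so Lemma 4(ii) applies. Since $L^2\sigma\le2$, we also have $NL/k\ge\min(w,\sigma)T/(768m)$. There are at most $T$ trials, so
$$\mathbb P(\mathcal G^c)\le3T\exp\left(-\frac{\min(w,\sigma)T}{3072\,m}\right).\tag{14}$$

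*Progress on $\mathcal G$.* On $\mathcal G$, the level never exceeds $j^\star$. Let $Q:=T/(1280m)$, which is at least $L$ by (8). We claim that some accepted point has score at least $Q$.

Suppose not. Consider all trials planned in one pass, including the last one, which does not fit in the budget. Their total cost exceeds $T/2$.

At level $j$, the first trial costs at most $A_j+48L2^j$. Each later trial at that level follows an acceptance, so it has $N<2Q/k$. Since $N$ doubles, these later trials cost at most $192L2^jQ/k$ in total. As $Q\ge k$, level $j$ costs at most $A_j+240L2^jQ/k$. If the pass ends at level $\hat\jmath$, summing over the visited levels gives
$$\frac T2<\sum_{j\text{ visited}}A_j+\frac{3T}8\cdot\frac{L2^{\hat\jmath}}{km}.\tag{15}$$

In the first pass, $k=1$ and $\sum_jA_j\le T/8$. So (15) gives $2^{\hat\jmath}>m/L$. The second pass starts at this level, and therefore visits at most $1+\log_2L\le L$ levels. Its allowances also sum to at most $T/8$. Applying (15) with $k=L$ shows that it ends at a level greater than $j^\star$. This contradiction proves the claim.

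On $\mathcal G$, every accepted point satisfies $\|F(z)\|\le2\theta$. The final projection does not increase the distance to $z^\star$. Hence, by Lemma 1,
$$\|z^T-z^\star\|\le\frac{2D}\sigma\,e^{-Q\sigma/32}\qquad\text{on }\mathcal G.\tag{16}$$
On $\mathcal G^c$, the projection ensures that $\|z^T-z^\star\|\le2D$.

Finally, (8) gives $\min(w,\sigma)T/(1+\omega)\ge C\log T$. The polynomial factors in (14) and (16) can therefore be absorbed into the exponentials. This proves (9) and (10). $\square$

## C Proof of Theorem 2

We may assume that the algorithm makes exactly $T$ calls.

### C.1 The problems

Let $n:=4(T+1)$ and $\mathcal X=\mathcal U=\mathbb R^{n+1}$, with orthonormal basis $\mathbf e_0,\ldots,\mathbf e_n$. For $1\le j\le J$ and $1\le i\le n$, put
$$p_{j,i}:=j\,\mathbf e_0+\mathbf e_i.$$
With $\alpha:=1/(2J)$, take $K=\mathrm{Id}$, $g=\frac12\|\cdot\|^2$ and $h=\langle\alpha p_{j,i},\cdot\rangle$. Then $h^*$ is the indicator function of $\{\alpha p_{j,i}\}$, which is $1$-strongly convex. We have $u^\star=-x^\star=\alpha p_{j,i}$, so the problem belongs to $\mathcal P_\kappa$.

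The proximity operator of $\tau h^*$ is constant and equal to $\alpha p_{j,i}$. We measure anchors and answers in units of $\alpha$, which leaves (3) unchanged. The algorithm then has to estimate $p=p_{j,i}$ by $\hat p:=-x^T/\alpha$.

### C.2 The oracles

Let $X$ have density $x^{-2}$ on $[1,\infty)$. For $M\ge1$, let $\psi_M(x):=\min(1,M^2/x^2)$. Direct integration gives
$$\begin{aligned}\mathbb E\,\psi_M(X)&=1-\tfrac2{3M},&\qquad\mathbb E[X\psi_M(X)]&=\log M+\tfrac12,\\\mathbb E[X^2\psi_M(X)]&=2M-1,&\qquad\mathbb E[-\log\psi_M(X)]&=\tfrac2M.\end{aligned}\tag{17}$$

For an anchor $a$, with $a_0:=\langle a,\mathbf e_0\rangle$, define
$$d^2:=1+(a_0-j)^2,\qquad M:=e^jd^2,\qquad\beta:=3+\log d^2,\qquad\delta:=\frac{\beta^2}{9M}.$$
These quantities do not depend on $i$. Since $\beta\le3d$, we have $\delta\le1/e$. By (17),
$$b:=\mathbb E\big[\psi_M(X)(X\mathbf e_0-p)\big]=\big(\log d^2+\tfrac12\big)\mathbf e_0-\mathbf e_i+\tfrac2{3M}\,p.$$
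As $\|p\|\le j+1\le M$, it follows that $\|b\|\le\beta$.

The oracle for the problem $(j,i)$ returns $p$ if $\|a-p\|<\frac12$. Otherwise, it acts as follows.

- With probability $\delta$, it returns $p-\frac{1-\delta}\delta\,b$.
- With probability $1-\delta$, it draws $X$. It then returns $X\mathbf e_0$ with probability $\psi_M(X)$, and $p$ otherwise.

This oracle is unbiased by the definition of $b$. Since $\langle X\mathbf e_0,p\rangle\ge0$ and $\|p\|^2=j^2+1\le M$, its variance is at most
$$\frac{\beta^2}\delta+\mathbb E[X^2\psi_M(X)]+\|p\|^2\le12M.$$
When $\|a-p\|\ge\frac12$, we have $d^2\le5\|a-p\|^2$. Thus the oracle satisfies (3) with $\omega=60e^j=\omega_j$.

### C.3 Change of measure

Consider a reference experiment, with law $\mathbb Q$, in which the $t$th answer is $X_t\mathbf e_0$ regardless of the query. Here $X_1,\ldots,X_T$ are independent copies of $X$. This experiment is the same for all $j$ and $i$.

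For a given $j$, let $M_t$ and $\delta_t$ be the values of $M$ and $\delta$ at the $t$th anchor $a^t$. Define
$$\Lambda_j:=-\sum_{t=1}^T\log\big((1-\delta_t)\psi_{M_t}(X_t)\big)\ge0,\qquad\lambda_j:=\mathbb E_{\mathbb Q}\Lambda_j.$$
By (17), the conditional expectation of the $t$th summand of $\Lambda_j$ is at most
$$2\delta_t+\frac2{M_t}\le e^{-j}H(a^t_0-j),\qquad\text{where } H(s):=\frac{\big(3+\log(1+s^2)\big)^2}{1+s^2}.$$
Since $H(s)\le C(1+|s|)^{-3/2}$, the constant $C_H:=\sup_{s\in\mathbb R}\sum_{j\in\mathbb Z}H(s-j)$ is finite. Therefore, however the anchors are chosen,
$$\sum_{j=1}^Je^j\lambda_j\le C_HT.\tag{18}$$

Fix $j$. The open balls of radius $\frac12$ around $p_{j,1},\ldots,p_{j,n}$ are disjoint. So the $T+1$ points $a^1,\ldots,a^T,\hat p$ meet at most $n/4$ of them. Hence there is an index $i$ whose ball contains none of these points with $\mathbb Q$-probability at least $\frac34$.

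Let $\mathcal A$ be the intersection of this event with $\{\Lambda_j\le2\lambda_j\}$. By Markov's inequality, $\mathbb Q(\mathcal A)\ge\frac14$.

At an anchor outside the ball, the law of the answer of the oracle $(j,i)$ dominates the reference law multiplied by $(1-\delta)\psi_M(X)$. Multiplying these bounds over the $T$ calls, the law $\mathbb P_{j,i}$ of the true experiment satisfies
$$\mathbb P_{j,i}(\mathcal A)\ge\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal A}\,e^{-\Lambda_j}\big]\ge\tfrac14e^{-2\lambda_j}.$$
On $\mathcal A$, we have $\|x^T-x^\star\|\ge\alpha/2=1/(4J)$. It follows that
$$\mathcal E_T(\omega_j)\ge\frac{e^{-2\lambda_j}}{64J^2}.$$
Combining this with (18) proves (12), with $C=120\,C_H$. $\square$

## D Proof of Proposition 1

*The problem.* Let $N:=\lceil8T/(1+\omega)\rceil$ and $M:=2N$. Let $q\in(0,1)$ solve $(1-q)^2/q=4/\kappa$. Then $1/q\le6$ and $\log(1/q)\le2/\sqrt\kappa$. Put
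$$\delta:=(1-q)q^M,\qquad\pi_l:=(1-q)q^{l-1}-\delta\quad(1\le l\le M+1).$$
Thus $\pi_l\ge0$ and $\pi_{M+1}=0$.

Let $\mathbf e_1,\ldots,\mathbf e_M$ be a uniformly random orthonormal family in $\mathbb R^n$, with $n$ chosen below. Write $\xi_l:=\langle\mathbf e_l,x\rangle$. Constraint $1$ is $\xi_1\ge q+\pi_1/2$. For $2\le l\le M$, constraint $l$ is $\xi_{l-1}-\xi_l\le\delta$. Let $C_1$ and $C_2$ be the subsets of the ball $\{\|x\|\le R\}$ defined by the odd and the even constraints, respectively. Take
$$g=\tfrac12\|\cdot\|^2,\qquad Kx=\sqrt{\kappa/2}\,(x,x),\qquad h=\tfrac12\,\mathrm{dist}^2\big(\cdot,\sqrt{\kappa/2}\,(C_1\times C_2)\big).$$
Then $h$ is $1$-smooth, so $h^*$ is $1$-strongly convex. An exact evaluation of $\mathrm{prox}_{\tau h^*}$ is determined by one projection onto each of $C_1$ and $C_2$.

Constraints of the same parity have orthogonal normals. Without the ball, the objective is therefore
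$$\tfrac12\|x\|^2+\tfrac\kappa4\big(q+\tfrac{\pi_1}2-\xi_1\big)_+^2+\tfrac\kappa8\sum_{l=2}^M(\xi_{l-1}-\xi_l-\delta)_+^2.$$
At $x^\star:=\sum_lq^l\mathbf e_l$, its $l$th partial derivative is $q^l+\frac\kappa4(\pi_{l+1}-\pi_l)=0$. Choose $R$ large enough that the ball contains the projections of $x^\star$ onto the two polyhedra. This choice is independent of $n$ and of the family. The ball then does not change the gradient at $x^\star$, so $x^\star$ is the solution. Moreover,
$$\|u^\star\|^2=2h(Kx^\star)\le\tfrac\kappa4\sum_{l=1}^M\pi_l^2\le\|x^\star\|^2/q\le6\|x^\star\|^2.$$
Rescaling the sets by the deterministic factor $1/(\sqrt7\|x^\star\|)$ gives a problem in $\mathcal P_\kappa$. We work with the unscaled problem and rescale at the end.

*A simulated run.* Use the Bernoulli oracle of Example 1. A call carries information only when its coin succeeds. By Markov's inequality, there are more than $N$ successes with probability at most $\frac18$.

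Consider a simulated run with the same coins and the same internal randomness. At the $k$th success, for $k\le N$, it uses only the ball and the constraints $1,\ldots,k$. After the $N$th success, it always returns the anchor.

Condition on the coins and the internal randomness. The simulated projection for $C_i$ at the $k$th success has norm at most $R$. It depends only on $\mathbf e_1,\ldots,\mathbf e_{k'}$, where $k'\in\{k-1,k\}$ has the parity of $i$. The omitted constraints of $C_i$ involve only vectors $\mathbf e_l$ with $l>k'$. For each such $l$, the inner product of $\mathbf e_l$ with this projection exceeds $\delta/2$ in absolute value with probability at most $4R^2/(\delta^2(n-M))$.

Choose $n$ so large that the union of these events, of which there are at most $2NM$, has probability at most $\frac18$. Outside this union, every simulated projection satisfies the omitted constraints, so it equals the true projection. The two runs therefore coincide with probability at least $\frac34$.

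*The error.* Let $x':=\sum_{l>N}q^l\mathbf e_l$, so that $\|x'\|^2\ge\frac12q^{2N}\|x^\star\|^2$. The simulated output depends on the family only through $\mathbf e_1,\ldots,\mathbf e_N$. By symmetry, its inner product with $x'$ is nonpositive with probability at least $\frac12$. In that case, its distance to $x^\star$ is at least $\|x'\|$.

The true output thus has error at least $\|x'\|$ with probability at least $\frac14$. After rescaling,
$$\mathcal E_T(\omega)\ge\frac{q^{2N}}{56}\ge\frac1{56e^4}\exp\left(-\frac{32\,T}{(1+\omega)\sqrt\kappa}\right).$$
Since $56e^4<3100$, the proposition follows. $\square$

## E Proof of Theorem 3

(i) The first inequality follows from Proposition 1. For the second, divide (12) by $T$ and let $T\to\infty$, then $J\to\infty$. This gives $\sum_{j\ge1}\omega_j\phi(\omega_j)\le C$. Since $\phi$ is nonincreasing,
$$\int_0^\infty\phi(\omega)\,d\omega\le32\log(1+\omega_1)+(e-1)\sum_{j\ge1}\omega_j\phi(\omega_j),$$
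which is bounded by a universal constant.

(ii) Let $a_0:=0$ and $a_j:=(2^{j-1}-1)/2$ for $j\ge1$. Define the nonincreasing weights $w_j:=W(a_j)/5$. For $j\ge2$,
$$\int_{a_{j-1}}^{a_j}\frac{d\omega}{1+\omega}\ge\log\tfrac32>\tfrac13.$$
Hence $\sum_{j\ge2}W(a_j)\le3$. As $W\le1$, we obtain $\sum_jw_j\le1$.

For every $\omega$, we have $a_{j(\omega)}\le\omega$, so $w_{j(\omega)}\ge W(\omega)/5$. Since also $W(\omega)\le1/\sqrt\kappa$, the claim follows from (11).

(iii) By (i), every admissible $\Gamma$ satisfies $\Gamma\ge\sqrt\kappa/32$ and $\log(1+\bar\omega)\le C\Gamma$. For the upper bound, apply (ii) to the function $W$ that equals $1/(\sqrt\kappa+\log(1+\bar\omega))$ on $[0,\bar\omega]$ and vanishes elsewhere. $\square$
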